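\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mov}{\mathrm{MOV}}
\newcommand{\pov}{\mathrm{POV}}
\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Greedy Guarantees for\\ Multicandidate Election Control through Social Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In election control through social influence, an attacker starts a cascade at $k$ voters, and every voter it reaches moves a target candidate one place up (constructive control) or down (destructive control). For plurality elections with any number of candidates, Wilder and Vorobeychik proved that greedy seeding approximates the best expected change in the margin of victory within $\frac13(1-\frac1e)$ in the constructive case and $\frac12(1-\frac1e)$ in the destructive case. Their analysis, like ours, treats expectations as exactly computable.

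We prove both statements for the same algorithm by one argument of a few lines, which gives the better constant $\frac13$. It consists of a union bound and the greedy rule. It solves no recurrence and invokes no theorem on submodular maximization. The argument also gives their two multicandidate bicriteria guarantees for the probability of victory, again with a better constant. Separately, we show that the worst-case ratio of the margin algorithm over all budgets and instances is exactly $1-\omega\approx0.433$, where $\omega=e^{-\omega}$.
\end{abstract}

\section{Introduction}

A message placed with a few members of a social network can reach many voters. Wilder and Vorobeychik \cite{wv} asked how well an attacker can choose those members in order to change the result of an election. With two candidates, maximizing the expected margin is a weighted form of influence maximization \cite{kkt}. With more candidates, the strongest rival of the target depends on where the message happens to spread, and the margin need not be submodular.

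The main theorem of \cite{wv} is that this difficulty costs only a constant factor. An attacker who ignores the rivals, and greedily maximizes the expected number of changed votes, obtains a constant fraction of the optimal change in margin. The original proof starts from the $1-\frac1e$ guarantee for submodular maximization \cite{nwf}. It then transfers this guarantee to the margin by comparing the strongest rivals under the greedy and optimal seeds. Each type of control and each objective has its own calculation.

We compare the two margins directly. \emph{The optimal seeds can beat the greedy seeds only through voters that the greedy seeds miss. Each such voter is worth at most two. In expectation, there are no more of them than there are voters switched by the greedy seeds, and each of those is worth at least one.} The optimum is therefore at most $1+2$ times the greedy value.

\medskip
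\noindent{\bf Summary of main results:}
We use the model and algorithms of \cite{wv}, recalled in Section~\ref{sec:model}: plurality voting, independent cascades, shifts by one place, and exactly evaluated expectations. Each result covers constructive and destructive control. Theorem numbers for \cite{wv} refer to its arXiv version.

\begin{itemize}
\item For the margin of victory (MOV) with any number of candidates, greedy seeding is a $\frac13$-approximation (Theorem~\ref{thm:mov}). This implies Theorems 5 and 6 of \cite{wv}, whose constants are $\frac13(1-\frac1e)\approx0.211$ and $\frac12(1-\frac1e)\approx0.316$.
\item For the probability of victory (POV), the same inequality gives the bicriteria bounds in Theorems 7 and 8 of \cite{wv}, with $\frac13$ in place of $\frac{e-1}{3e-1}\approx0.240$ (Theorem~\ref{thm:pov}).
\item With more work, the MOV constant improves to $1-\omega\approx0.433$. No larger constant holds for this algorithm at all budgets, even with three candidates (Theorem~\ref{thm:exact}). The short proofs do not depend on this supplement.
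\end{itemize}

We do not revisit the hardness results of \cite{wv} or its sharper constants for two candidates.

\section{Related work}

Two lines of work bear on our proof. The first is the analysis of election control by seeding. The constants $\frac13(1-\frac1e)$ and $\frac12(1-\frac1e)$ reappear in the work of Cor\`o et al.\ \cite{coro} on scoring rules and threshold diffusion. The comparison of strongest rivals has been adapted to straight-party voting \cite{ad} and to single-peaked voters \cite{acf}.

The closest and simplest earlier argument that we know is due to Castiglioni et al.\ \cite[Theorem 2]{cflg}; see also \cite{cfgl}. In a model with messages about several candidates, they compare the change in margin with the number of influenced voters, at the cost of a factor of two. Carried over to our setting, this route has three steps. One bounds the change in margin between the number of switched voters and twice that number, proves that this number is submodular, and applies the theorem of Nemhauser, Wolsey and Fisher \cite{nwf}. The result is $\frac12(1-\frac1e)$ for both types of control.

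The observation that a switched voter is worth between one and two is thus not ours. We keep it and replace the other two steps by a union bound, the only form of diminishing returns that we need. The recurrence in the proof of \cite{nwf} and its exponential estimate both disappear. Merely substituting the easy greedy bound of $\frac12$ into the earlier route would give $\frac14$, which is too weak for the destructive theorem. What makes the elementary argument sufficient is that we pay the factor of two only on the voters that the greedy seeds miss.

The second line is the general analysis of greedy algorithms. Charging optimal elements to greedy steps is the classical method behind the $\frac12$ bound for matroid constraints \cite{fnw}. Lehmann, Lehmann and Nisan \cite{lln} showed that greedy allocation is a $(1+a)$-approximation in auctions whose complementarities are bounded by a factor $a$. Our factor $1+2$ is an analogue of theirs, for an algorithm that follows one objective and is judged by another. For POV, the capped surrogate and the final passage from an expectation to a probability come from \cite{wv}, where the capping is related to work of Krause et al.\ \cite{krause}. Theorem~\ref{thm:exact} uses the familiar continuous view of the greedy process (see, e.g., \cite{kss}) and adapts the standard bad example for greedy maximum coverage \cite{hp}.

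\section{Problem formulation}\label{sec:model}

There are $n$ voters, who form the nodes of a directed graph $G=(V,E)$. Each ranks a target candidate $c_*$ and rivals $c_1,\dots,c_\ell$, where $\ell\ge1$, and votes for the first candidate in the ranking. The attacker chooses at most $k$ seeds, where $1\le k\le n$.

\textbf{Social influence:} We use the live-graph description of the independent cascade model. A random \emph{scenario} keeps each edge $(u,v)$ independently with probability $p_{u,v}$. The influenced voters are those reachable from the seeds along kept edges, including the seeds themselves. An influenced voter moves $c_*$ up one place in constructive control and down one place in destructive control, when this is possible. The vote changes exactly when $c_*$ was ranked second (constructive) or first (destructive). We then say that the voter \emph{switches}.

Let $R(S)$ be the random set of voters switched by the seed set $S$, and let $f(S)=|R(S)|$. In every scenario, $R(S)=\bigcup_{s\in S}R(s)$. All expectations and probabilities are over the scenario.

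\textbf{Objectives:} In constructive control, the attacker's \emph{margin} is the tally of $c_*$ minus the largest tally of a rival. In destructive control it is the negative of this quantity. Let $m(S)$ be the increase in the margin when the voters in $R(S)$ switch. This is $m_C$ or $m_D$ in the notation of \cite{wv}. The attacker succeeds when the final margin is positive, that is, when $m(S)\ge\Delta$, where $\Delta$ is one minus the initial margin. Define
\[
\mov(S)=\E[m(S)],\qquad \pov(S)=\Pr[m(S)\ge\Delta],\qquad \opt(x)=\max_{|T|\le k}\Pr[m(T)\ge x].
\]
For POV we assume $\Delta\ge1$, since otherwise every seed set succeeds.

\textbf{Algorithms:} Given a set function $h$, the procedure $\textsc{Greedy}(h)$ starts from $S_0=\emptyset$. For $i=1,\dots,k$, it picks a node $s_i\notin S_{i-1}$ of largest gain $h(S_{i-1}\cup\{s_i\})-h(S_{i-1})$, breaking ties arbitrarily, and sets $S_i=S_{i-1}\cup\{s_i\}$. It returns $S_k$.

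The \emph{MOV algorithm} is $\textsc{Greedy}(\E[f])$. The \emph{POV algorithm} runs $\textsc{Greedy}(\E[\min\{\beta,f\}])$ for each integer $\beta$ from $\min\{\Delta,n\}$ to $n$, and returns an output of largest POV.\footnote{This is the algorithm described and analyzed in the text and proofs of \cite{wv}. The pseudocode there writes $m$ in place of $f$. We start at $\min\{\Delta,n\}$ rather than $\Delta$ only so that the range is never empty.} According to the type of control, these are \textsc{MOVConstructive}, \textsc{MOVDestructive}, \textsc{POVConstructive} and \textsc{POVDestructive} of \cite{wv}. As in that paper, expectations and probabilities are taken to be evaluated exactly.

\section{Multiple candidates}

We need one fact about elections. In constructive control, a switch raises the tally of $c_*$ by one and lowers the tally of one rival by one. The largest rival tally therefore falls by zero or one. In destructive control, the tally of $c_*$ falls by one and the largest rival tally rises by zero or one. In both cases,
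\begin{equation}\label{eq:switch}
\text{each additional switch increases the margin by $1$ or $2$.}
\end{equation}
In particular, $m(S)\ge f(S)$, and adding seeds never lowers $m$.

\begin{theorem}\label{thm:mov}
For constructive or destructive control with any number of candidates, the output $S$ of the MOV algorithm satisfies $\mov(S)\ge\frac13\mov(T)$ for every set $T$ of at most $k$ seeds.
\end{theorem}

\begin{proof}
Adding seeds if necessary, write $T=\{t_1,\dots,t_k\}$. In every scenario, \eqref{eq:switch} and a union bound give
\begin{equation}\label{eq:main}
m(T)\le m(S\cup T)\le m(S)+2\,|R(T)\setminus R(S)|\le m(S)+2\sum_{i=1}^k|R(t_i)\setminus R(S_{i-1})|.
\end{equation}
The expectation of the $i$th summand is the gain of $t_i$ at step $i$, which is zero if $t_i\in S_{i-1}$. By the greedy rule, it is at most the gain of $s_i$. The gains of $s_1,\dots,s_k$ add up to $\E[f(S)]$. Hence
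\[
\mov(T)\le\mov(S)+2\,\E[f(S)]\le3\,\mov(S).\qedhere
\]
\end{proof}

Since $e<3$, we have $\frac13>\frac12(1-\frac1e)>\frac13(1-\frac1e)$. This completes the proof of both multicandidate MOV theorems of \cite{wv}.

For the probability of victory, we check that \eqref{eq:main} survives capping at a threshold. A large capped expectation then forces a large probability of success.

\begin{theorem}\label{thm:pov}
For constructive or destructive control with any number of candidates, and for every $0<\alpha<1$, the output of the POV algorithm succeeds with probability at least
\[
\frac{\frac13\opt(\Delta/\alpha)-\alpha}{1-\alpha}.
\]
\end{theorem}

\begin{proof}
Put $\beta=\lceil\Delta/\alpha\rceil$, $\bar f=\min\{\beta,f\}$ and $\bar m=\min\{\beta,m\}$. One of the runs made by the algorithm is a run of $\textsc{Greedy}(\E[\bar f])$. Indeed, $\beta\ge\Delta$, and if $\beta>n$ then $\bar f=f=\min\{n,f\}$. Let $S_0,\dots,S_k=S$ be the sets of that run. It suffices to bound $p=\pov(S)$.

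Let $T=\{t_1,\dots,t_k\}$ attain $\opt(\beta)$, which equals $\opt(\Delta/\alpha)$ because $m$ is an integer. We claim that in every scenario
\[
\bar m(T)\le\bar m(S)+2\sum_{i=1}^k\big[\bar f(S_{i-1}\cup\{t_i\})-\bar f(S_{i-1})\big].
\]
All brackets are nonnegative. If $f(S_{i-1}\cup\{t_i\})\le\beta$ for every $i$, they are the summands of \eqref{eq:main}. The claim then follows from $\min\{\beta,a+x\}\le\min\{\beta,a\}+x$ for $x\ge0$. Otherwise, some bracket equals $\beta-\bar f(S_{i-1})\ge\beta-\bar m(S)$, so the right side is at least $\beta$.

Take expectations. As before, the greedy rule bounds the expected sum by $\E[\bar f(S)]\le\E[\bar m(S)]$. Therefore
\[
\beta\,\opt(\beta)\le\E[\bar m(T)]\le3\,\E[\bar m(S)]\le3\big(p\beta+(1-p)\alpha\beta\big),
\]
where the last step uses $m(S)<\Delta\le\alpha\beta$ whenever $S$ fails. Solving for $p$ gives the bound.
\end{proof}

Since $\frac13>\frac{e-1}{3e-1}$, both multicandidate POV theorems of \cite{wv} follow.

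\section{The exact ratio of greedy seeding}

The proof of Theorem~\ref{thm:mov} gives up two things for the sake of brevity. Its first inequality ignores the voters switched by $S$ but not by $T$, and it compares each greedy step with just one seed of $T$. Recovering these two losses determines the worst case.

\begin{theorem}\label{thm:exact}
Let $\omega\approx0.567$ be the solution of $\omega=e^{-\omega}$. For constructive or destructive control with any number of candidates, the MOV algorithm is a $(1-\omega)$-approximation. For either type of control, no larger constant holds for this algorithm for all $k$, even with three candidates and all edge probabilities equal to one.
\end{theorem}

\begin{proof}
We prove the guarantee here and give the matching instances in the appendix. Let $S$ be the output and let $|T|\le k$. Write $h=\E[f]$ and $b=\E|R(T)\setminus R(S)|$. By \eqref{eq:switch},
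\[
m(T)+|R(S)\setminus R(T)|\le m(S\cup T)\le m(S)+2\,|R(T)\setminus R(S)|.
\]
Since $\E|R(S)\setminus R(T)|=h(S)-h(T)+b$, this gives
\begin{equation}\label{eq:refined}
\mov(T)\le\mov(S)+h(T)+b-h(S).
\end{equation}
At step $i$, the gain of $s_i$ is at least the gain of each node of $T$. Summing over $T$ yields
\[
k\big(h(S_i)-h(S_{i-1})\big)\ge\E|R(T)\setminus R(S_{i-1})|\ge\max\{h(T)-h(S_{i-1}),\,b\}.
\]
Let $\varphi$ be the piecewise linear function on $[0,1]$ that interpolates the values $\varphi(i/k)=h(S_i)$. It is nondecreasing, so away from its breakpoints we have $\varphi'\ge h(T)-\varphi$ and $\varphi'\ge b$.

The first inequality shows that $e^x(h(T)-\varphi(x))$ is nonincreasing. As $\varphi(0)=0$, we get
\[
\varphi(\omega)\ge(1-e^{-\omega})h(T)=(1-\omega)h(T).
\]
The second gives $\varphi(1)-\varphi(\omega)\ge(1-\omega)b$. Adding these, $h(S)\ge(1-\omega)(h(T)+b)$. Now \eqref{eq:refined} and $h(S)\le\mov(S)$ imply
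\[
\mov(T)\le\mov(S)+\frac{\omega}{1-\omega}\,h(S)\le\frac{\mov(S)}{1-\omega}.\qedhere
\]
\end{proof}

\section{Conclusion}

The four multicandidate approximation theorems of Wilder and Vorobeychik follow, with better constants, from inequality \eqref{eq:main} and the greedy rule. The voting rule enters only through \eqref{eq:switch}. The diffusion enters only through $R(S)=\bigcup_{s\in S}R(s)$, so the guarantees hold for any distribution over live graphs. By Theorem~\ref{thm:exact}, a constant above $1-\omega$ for the general MOV problem would require a different algorithm.

\appendix
\section{Proofs}

\begin{proof}[Matching instances for Theorem~\ref{thm:exact}]
Fix $k\ge2$ and put $j=\lfloor\omega k\rfloor$, $N=k^j$ and $q=1-\frac1k$.

\emph{The network.} Create nodes $u_1,\dots,u_k$ and $t_1,\dots,t_k$, and one node for each of the $kN$ words $(x_0,\dots,x_j)\in\{1,\dots,k\}^{j+1}$. Add the following edges, all of probability one.
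\begin{itemize}
\item Each $t_a$ points to all words with $x_0=a$.
\item For $i\le j$, the node $u_i$ points to all words with $x_i=1$.
\item For $i>j$, the node $u_i$ points to $Nq^j=(k-1)^j$ new leaves of its own.
\end{itemize}
Call a word \emph{heavy} if none of $x_1,\dots,x_j$ equals $1$. There are $kNq^j$ heavy words. Call the other words, the new leaves and the nodes $u_i$ \emph{light}.

\emph{The election.} The candidates are $c_*,c_1,c_2$. Heavy voters have $c_*$ and $c_1$ in their top two places, and light voters have $c_*$ and $c_2$ there. Both kinds rank $c_*$ second for constructive control and first for destructive control. The nodes $t_a$ rank $c_1\succ c_2\succ c_*$, so they never switch. Add enough isolated voters with this last ranking to form a majority. Then $c_1$ is always the strongest rival, so a heavy switch adds $2$ to the margin and a light switch adds $1$.

\emph{The greedy run.} Suppose that fewer than $k$ seeds have been chosen, all among the $u_i$, and that $r$ of them have index at most $j$. Each $t_a$ has gain $Nq^r\ge1$. Each word, leaf or isolated voter has gain at most $1$. Some unchosen $u_i$ has gain $Nq^r+1$, counting itself: take $i\le j$ if $r<j$, and any unchosen index if $r=j$. The next seed is therefore again one of the $u_i$. However ties are broken, the algorithm returns $S=\{u_1,\dots,u_k\}$.

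\emph{The ratio.} The set $S$ switches exactly the light voters, while $T=\{t_1,\dots,t_k\}$ switches exactly the words. Thus
\[
\frac{\mov(S)}{\mov(T)}=\frac{kN(1-q^j)+(k-j)Nq^j+k}{kN(1+q^j)}=\frac{1-\frac jk\,q^j+\frac1N}{1+q^j}.
\]
As $k\to\infty$, we have $j/k\to\omega$, $q^j\to e^{-\omega}=\omega$ and $1/N\to0$. The ratio tends to $(1-\omega^2)/(1+\omega)=1-\omega$.
\end{proof}

\end{document}
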